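# Resolution Limits in Random Tensors with Multiple Correlated Spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what can be learned consistently about a rank-$r$ signal with arbitrarily correlated spikes from a large symmetric Gaussian tensor of order $d\ge3$. A finite-dimensional variational problem assigns to the signal a *visible part*. Outside a critical set, which meets every ray in finitely many points, two models are mutually contiguous if their visible parts agree and asymptotically singular otherwise. A single estimator recovers the visible part. This gives the sharp threshold for consistent estimation of the weights and correlations. For almost every parameter the visible part is zero, the best rank-one approximation of the signal, or the whole signal. Thus, once two spikes are resolved, all of them are, however weak. For two equal and sufficiently correlated spikes we find the resolution threshold in closed form.

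## 1. Introduction

Multiway data are often summarized by a few rank-one terms. The number of these terms, their weights and the angles between them carry the interpretation of the data, so one wants to know when they can be inferred. The basic model for this question is the multi-spiked tensor model
$$\mathcal T=\sum_{i=1}^r\beta_i u_i^{\otimes d}+\frac1{\sqrt N}\mathcal X .\tag{1.1}$$
Here $d\ge3$, $\mathcal X$ is symmetric Gaussian noise, the weights $\beta_i$ are nonzero, and the $u_i\in\mathbb R^N$ are linearly independent unit vectors. We let $N\to\infty$ while $r$, $\beta=(\beta_i)$ and the Gram matrix $R_{uu}=(\langle u_i,u_j\rangle)$ stay fixed.

Qi and Decurninge [QD25] propose to estimate the summary statistics $(\beta,R_{uu})$ from a critical point of the likelihood. Assuming that the alignments of the critical point converge, they derive polynomial equations for the limits and solve them for $(\beta,R_{uu})$. Their sufficient condition for these equations is a lower bound on the weakest weight. For two correlated spikes they observe two kinds of solutions, called 1-signal and 2-signal solutions. This raises a question that does not depend on any procedure. For which parameters can $(\beta,R_{uu})$ be estimated at all, and what can be estimated otherwise?

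For $r=1$ the answer is given by the detection threshold. For $r>1$ it is not, because two spikes may be easy to detect and still look like one. One has to compare two models which are both far from pure noise.

### 1.1. Related work

The rank-one model was introduced in [MR14]. Its detection threshold was bounded in [PWB20] and determined in [Che19, JLM20]. Chen, Handschy and Lerman [CHL21] found the detection threshold for several independent, hence nearly orthogonal, spikes. For matrices, contiguity below the threshold is proved in [OMH13, EKJ20]. In all these results the null hypothesis is pure noise.

The limiting mutual information of finite-rank tensor models is known [LML+17, LBM21, CMX22, RR25], and we use the formula of Chen, Mourrat and Xia [CMX22]. It gives the Bayes error for the spikes when the parameters are known. It controls log-likelihoods up to $o(N)$, whereas contiguity requires control up to $O(1)$.

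Estimators of the weights are studied in [HHYC22] for orthogonal spikes of diverging strength. The random matrix approach of [GCC22, SGG23, QD25] describes particular critical points and gives no impossibility results.

### 1.2. Contributions

We classify the models (1.1) up to contiguity, for every order, rank and correlation, outside a critical set. The complete invariant is the visible part of the signal (Theorem 4.2). The classification holds for all signals of bounded multilinear rank. For spikes it has the following consequences.

- The model is contiguous to a model with $s\le r$ spikes, obtained by merging clusters of spikes and erasing others (Theorem 5.1). The summary statistics can be estimated consistently if and only if $s=r$ (Corollary 6.2).
- For almost every parameter, $s\in\{0,1,r\}$ (Theorem 5.2). In particular, for $r\ge3$ estimation requires no lower bound on the weakest weight (Corollary 6.3).
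- For two equal spikes, the phase in which they look like one spike is explicit (Theorem 5.4).

The main step is an $O(1/N)$ bound on the squared posterior overlap in the invisible directions, in a phase where the other overlaps are of order one. As in [CHL21, EKJ20], we first localize the overlap and then improve the estimate. Here the localization comes from list decoding, an idea from strong converses in information theory [AGK76, LHV20]. The improvement comes from an exact integration by parts. Splitting the noise then compares two neighbouring spiked models, and finitely many such comparisons give contiguity.

We do not treat critical parameters or the limit law of the likelihood ratio, and we make no claim of computational efficiency.

### 1.3. Organization

Section 2 collects tools and Section 3 defines the visible part. Section 4 states the classification. Section 5 computes the visible part for spikes, and Section 6 constructs the estimator. The proofs are in the appendices.

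## 2. Preliminaries

### 2.1. Notations

Tensors are written in calligraphic letters. We denote by $\mathrm{Sym}_n$ the space of symmetric tensors of order $d$ on $\mathbb R^n$. Unmarked norms and inner products are Frobenius. The noise $\mathcal X$ is a standard Gaussian vector of $\mathrm{Sym}_N$, that is, the symmetrization of a tensor with i.i.d. $\mathcal N(0,1)$ entries.

For a matrix $A$, the tensor $A\cdot\mathcal S$ is obtained by applying $A$ to every index of $\mathcal S$. The contraction of one index with a vector $x$ is $\mathcal S(x)$. We pad tensors with zeros when needed and set
$$\operatorname{dist}(\mathcal S,\mathcal S')=\inf_O\|O\cdot\mathcal S-\mathcal S'\|,$$
where $O$ ranges over orthogonal matrices of any size. We write $\mathcal S\cong\mathcal S'$ when this distance is zero. Estimators may be randomized. An event is *overwhelming* if its complement has probability at most $e^{-cN}$ for some $c>0$ and all large $N$.

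### 2.2. Contiguity

A sequence of laws $\mathbb P_N$ is *contiguous* to $\mathbb P'_N$ if $\mathbb P'_N(A_N)\to0$ implies $\mathbb P_N(A_N)\to0$. This relation is transitive, and it rules out a test whose two errors both vanish. The sequences are *asymptotically singular* if such a test exists. Since
$$\mathbb P(A)\log(1/\mathbb P'(A))\le \mathrm{KL}(\mathbb P\,\|\,\mathbb P')+\log2,$$
bounded relative entropy implies contiguity.

### 2.3. Gaussian calculations

We identify random vectors with their laws inside $\mathrm{KL}$.

**Lemma 2.1.** *Let $Z$ be standard Gaussian and independent of the square-integrable pair $(\Psi,\Psi')$.*

*(a) $\mathrm{KL}(\Psi+Z\,\|\,\Psi'+Z)\le\frac12\mathbb E\|\Psi-\Psi'\|^2$.*

*(b) $\mathrm{KL}(\Psi+Z\,\|\,Z)\le\frac12\mathbb E\|\mathbb E[\Psi\mid\Psi+Z]\|^2$.*

*(c) Let $\mu_t(y)=\mathbb E[\Psi\mid\sqrt t\Psi+Z=y]$, and define $\mu'_t$ from $\Psi'$ in the same way. Then*
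$$\mathrm{KL}(\Psi+Z\,\|\,\Psi'+Z)=\frac12\int_0^1\mathbb E\|(\mu_t-\mu_t')(\sqrt t\Psi+Z)\|^2\,dt .$$

Part (a) follows from convexity, (b) is the logarithmic Sobolev inequality [Gro75], and (c) is the mismatched estimation formula [Ver10].

**Lemma 2.2** (reverse hypercontractivity [Bor82]). *Let $Z,Z'$ be independent standard Gaussian vectors, $0<\varrho<1$ and $p=(1-\varrho^2)/(1+\varrho^2)$. For $\varphi\ge0$ put $T_\varrho\varphi(z)=\mathbb E\varphi(\varrho z+\sqrt{1-\varrho^2}Z')$. Then*
$$\mathbb E[(T_\varrho\varphi(Z))^{-p}]\le1/\mathbb E[\varphi(Z)^p].$$

Throughout, $G$ is an $N\times r$ matrix with i.i.d. $\mathcal N(0,1/N)$ entries. In its polar decomposition
$$G=UW^{1/2},\qquad W=G^\top G,\tag{2.1}$$
the matrix $U$ is uniform among matrices with orthonormal columns and is independent of $W$. All moments of $\sqrt N\|W-I\|$ are bounded, and $\|W-I\|\le\theta$ is overwhelming for every $\theta>0$.

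## 3. General setting

For a *core* $\mathcal S\in\mathrm{Sym}_r$ and an $N\times r$ matrix $U$ with orthonormal columns, consider
$$\mathcal T=U\cdot\mathcal S+N^{-1/2}\mathcal X.\tag{3.1}$$
Model (1.1) corresponds to the *$r$-spike core* $\mathcal S=\sum_i\beta_ia_i^{\otimes d}$, where the $a_i$ are the columns of $R_{uu}^{1/2}$. Let $\mathbb P_{\mathcal S}$ be the law of $\mathcal T$ when $U$ is uniform. A procedure which succeeds for every deterministic sequence $U$ also succeeds under $\mathbb P_{\mathcal S}$. Conversely, an orthogonally invariant procedure behaves in the same way for every $U$.

For an $r\times r$ matrix $R$ and a symmetric matrix $0\preceq Q\prec I$, put
$$\xi_{\mathcal S}(R)=\langle\mathcal S,R\cdot\mathcal S\rangle,\qquad H(Q)=\operatorname{Tr}Q+\log\det(I-Q),\qquad\Phi_{\mathcal S}=\xi_{\mathcal S}+H.$$
The function $H$ is strictly decreasing for the order $\preceq$, and tends to $-\infty$ when an eigenvalue tends to $1$. Hence $\Phi_{\mathcal S}$ has maximizers, and they depend upper semicontinuously on $\mathcal S$.

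Given a maximizer $Q$, let $P$ be the orthogonal projector onto its range and let $\Pi=I-P$. In an orthonormal basis adapted to $P$, an index is called *hidden* if its basis vector lies in the range of $\Pi$.

**Definition 3.1.** The core $\mathcal S$ is *regular* if $\Phi_{\mathcal S}$ has a unique maximizer $Q$, and its Hessian at $Q$ is negative definite on symmetric matrices. The *visible part* of $\mathcal S$ is then $\mathcal S^{\rm vis}=P\cdot\mathcal S$, and its *visible rank* is $s=\operatorname{rank}Q$.

**Proposition 3.2.**

*(a) Every maximizer satisfies $\nabla\xi_{\mathcal S}(Q)=Q(I-Q)^{-1}$. The entries of $\mathcal S$ with exactly one hidden index vanish.*

*(b) If $\mathcal S$ is regular, then $\mathcal S^{(\tau)}=(P+\tau\Pi)\cdot\mathcal S$ is regular with the same maximizer for all $\tau\in[0,1]$. Padding preserves regularity and the visible part.*

*(c) The regular cores form an open set, on which $Q$ is continuous. For every $\mathcal S$, the core $\sqrt t\,\mathcal S$ is regular for all but finitely many $t>0$.*

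*Proof.* See Appendix A. ∎

We also need an enriched model. Fix two cores $\mathcal C_1,\mathcal C_2$ and let $\xi=\xi_{\mathcal C_1}+\xi_{\mathcal C_2}$. For $t\ge0$ and $K\succeq0$, with $U$ uniform and independent standard noises, let
$$D(t,K)=\big(\sqrt{tN}\,U\cdot\mathcal C_1+\mathcal X_1,\ \sqrt{tN}\,U\cdot\mathcal C_2+\mathcal X_2,\ \sqrt N\,UK^{1/2}+Z\big).\tag{3.2}$$
We call the last component the side observation. Two independent side observations with matrices $K,K'$ are equivalent to one with matrix $K+K'$. Define $F_N$ through the mutual information
$$\mathrm I(U;D(t,K))=\tfrac N2\big(t\xi(I)+\operatorname{Tr}K-F_N(t,K)\big).$$

**Theorem 3.3** ([CMX22, Theorem 1.1, (2.1), (2.2) and Lemma 2.2]). *We have*
$$F_N(t,K)\to f(t,K)=\max_{0\preceq Q\prec I}\{t\xi(Q)+\langle K,Q\rangle+H(Q)\}.$$
*Moreover, the derivatives*
$$\partial_tF_N=\sum_\ell\mathbb E\|\mathbb E[U\cdot\mathcal C_\ell\mid D]\|^2,\qquad\nabla_KF_N=\mathbb E\big[\mathbb E[U\mid D]^\top\mathbb E[U\mid D]\big]$$
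*are nondecreasing in $(t,K)$.*

Let us check the hypotheses of [CMX22] for our prior. The norm bound is clear.

Next, $F_N(0,\cdot)$ must have a $C^1$ limit. The side observation has the same covariance as $\sqrt NGK^{1/2}+Z$, and its relative entropy with respect to this Gaussian law is $O(1)$ by Lemma 2.1(a) and (2.1). Hence $F_N(0,K)\to\psi(K)=\operatorname{Tr}K-\log\det(I+K)$. The infimum $\inf_{K\succeq0}\{\psi(K)-\langle K,Q\rangle\}$ in their formula is $H(Q)$ if $Q\prec I$ and $-\infty$ otherwise.

Finally, $N^{-1}$ times the log-likelihood ratio must concentrate, locally uniformly in $(t,K)$. Its law does not depend on $U$, and it is $O(N^{-1/2})$-Lipschitz in the noise. It is also locally Lipschitz in $(\sqrt t,K^{1/2},\mathcal C_1,\mathcal C_2)$, with a constant bounded in $L^2$. Gaussian concentration and a net give the hypothesis. The last bound also shows that $F_N$ is locally Lipschitz in the cores, uniformly in $N$.

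## 4. Classification of spiked models

### 4.1. Asymptotic results

**Theorem 4.1.** *If $\mathcal S$ is regular, then $\mathbb P_{\mathcal S}$ and $\mathbb P_{\mathcal S^{\rm vis}}$ are mutually contiguous.*

*Proof.* See Appendix D. ∎

**Theorem 4.2.** *Let $\mathcal S,\mathcal S'$ be regular cores, possibly of different sizes. If $\mathcal S^{\rm vis}\cong\mathcal S'^{\rm vis}$, then $\mathbb P_{\mathcal S}$ and $\mathbb P_{\mathcal S'}$ are mutually contiguous. Otherwise they are asymptotically singular.*

*Proof.* The first claim follows from Theorem 4.1 by transitivity. For the second, pad the cores to a common size and use the estimator of Theorem 6.1. ∎

### 4.2. Overlap estimates

Theorem 4.1 rests on two estimates. In both, $\mathcal S$ is regular and $Q,P,\Pi$ are the associated matrices. The first says that a single estimator captures all the alignment that can be achieved, outside an exponentially unlikely event.

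**Proposition 4.3.** *For every $\delta>0$ there is $\eta>0$ with the following property. Suppose that $\|\mathcal C_1-\mathcal S\|+\|\mathcal C_2\|\le\eta$ and $0<h\le\eta$, and observe $D(1,hP)$. There are $c>0$ and an estimator $m\in\mathbb R^{N\times r}$ with $\|m\|_{\rm op}\le1$ such that, for large $N$,*
$$\mathbb P\big(\|m^\top m-Q\|+\|(U-m)^\top V\|>\delta\big)\le e^{-cN}$$
*for every estimator $V\in\mathbb R^{N\times r}$ with $\|V\|_{\rm op}\le2$. The estimator $V$ may use the auxiliary randomness of $m$.*

*Proof.* See Appendix B. ∎

**Proposition 4.4.** *There is $\eta>0$ with the following property. Suppose that $\|\mathcal C_1-\mathcal S\|+\|\mathcal C_2\|\le\eta$, and that the entries of $\mathcal C_1,\mathcal C_2$ with exactly one hidden index vanish. Observe $D(1,\eta P)$ with $U$ replaced by $G$, and let $G'$ be a sample from the posterior. Then*
$$\mathbb E\|\Pi G^\top G'\|^2=O(1/N).$$

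*Proof.* See Appendix C. ∎

## 5. Resolution of correlated spikes

### 5.1. Structure of the visible part

A projection of a sum of $r$ spikes onto an $s$-dimensional subspace usually has tensor rank larger than $s$ when $1<s<r$. This does not happen for the visible part.

**Theorem 5.1.** *Let $\mathcal S=\sum_i\beta_ia_i^{\otimes d}$ be a regular $r$-spike core of visible rank $s$. There are a partition $\{1,\dots,r\}=I_0\cup\dots\cup I_s$ with $I_0$ possibly empty, linearly independent unit vectors $p_k$ and nonzero numbers $\gamma_k$ such that*
$$\mathcal S^{\rm vis}=\sum_{k=1}^s\gamma_kp_k^{\otimes d},\qquad\gamma_kp_k=\sum_{i\in I_k}\beta_i\langle a_i,p_k\rangle^{d-1}a_i.$$
*The spikes in $I_0$ are orthogonal to all the $p_k$. If $s=1$, then $\mathcal S^{\rm vis}$ is the best symmetric rank-one approximation of $\mathcal S$.*

Thus each cluster $I_k$ is replaced by one of its eigenpairs.

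**Theorem 5.2.** *For Lebesgue-almost every $(\beta,R_{uu})$, the core is regular and $s\in\{0,1,r\}$.*

*Proof of Theorems 5.1 and 5.2.* See Appendix E. ∎

Let $\lambda_c$ be the rank-one threshold [JLM20], given by
$$\lambda_c^2=\min_{0<q<1}\frac{-q-\log(1-q)}{q^d},$$
and let $q_c$ be the minimizer.

**Remark 5.3.** For orthonormal spikes,
$$\xi_{\mathcal S}(Q)\le\sum_i\beta_i^2\sum_j|Q_{ij}|^d\le\sum_i\beta_i^2(Q^d)_{ii},$$
with equality for diagonal $Q$. The variational problem decouples, and the visible spikes are those with $|\beta_i|>\lambda_c$. Every value of $s$ then occurs. Theorem 5.2 shows that this sequence of $r$ thresholds is not generic when $r\ge3$.

### 5.2. Two equal spikes

Let $r=2$, $\beta_1=\beta_2=\beta>0$ and $\langle u_1,u_2\rangle=\rho\in(0,1)$. Put
$$\lambda=2\beta\Big(\frac{1+\rho}2\Big)^{d/2},\qquad\kappa=\frac{1-\rho}{1+\rho},\qquad k=(d-1)\kappa^2 .$$

**Theorem 5.4.** *Suppose that $k<1-q_c$, and let*
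$$\lambda_{\rm res}=\big(dk(1-k)^{d-2}\big)^{-1/2}.$$
*Then $\lambda_{\rm res}>\lambda_c$, and the following hold.*

1. *If $\lambda<\lambda_c$, the model is regular and mutually contiguous with pure noise.*
2. *If $\lambda_c<\lambda<\lambda_{\rm res}$, it is regular and mutually contiguous with the model having one spike of weight $\lambda$.*
3. *For all but finitely many $\lambda>\lambda_{\rm res}$, it is regular with $s=2$.*

*If $k\ge1-q_c$, no regular model of this family has $s=1$.*

*Proof.* See Appendix F. ∎

For $d=3$ we have $q_c\approx0.645$ and $\lambda_c\approx1.207$, and the intermediate phase exists for $\rho$ above approximately $0.407$. At $\rho=0.7$ the spikes are detected from $\beta\approx0.77$ on, but resolved only from $\beta\approx1.52$ on. As $\rho\to1$, the resolution threshold is
$$\beta\sim\frac1{\sqrt{d(d-1)}\,(1-\rho)}.$$

## 6. Summary statistics inference

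As in [QD25], we first estimate the signal and then correct the bias. We use a posterior mean instead of a critical point. Only an upper bound $r$ on the size of the core is needed.

For $t\le1$ put $\mathcal T_t=\sqrt{tN}\,\mathcal T+\sqrt{1-t}\,\mathcal X'$, where $\mathcal X'$ is fresh noise. Let $\mathcal M^\pi_t$ be the posterior mean of $U\cdot\mathcal S$ given $\mathcal T_t$, computed as if $U$ were uniform and $\mathcal S$ had the standard Gaussian law $\pi$ on $\mathrm{Sym}_r$. Define
$$\hat{\mathcal B}=\sqrt N\int_{1-N^{-1/2}}^1\mathbb E_{\mathcal X'}\mathcal M_t^\pi\,dt .$$
For a tensor $\mathcal B$, let $\Gamma(\mathcal B)$ be the matrix defined by $x^\top\Gamma(\mathcal B)y=d\langle\mathcal B(x),\mathcal B(y)\rangle$. Given a cutoff $\epsilon_N$, put
$$\hat{\mathcal S}=\phi_N\big(\Gamma(\hat{\mathcal B})\big)\cdot\hat{\mathcal B},\qquad\phi_N(x)=\Big(\frac{\sqrt{x^2+4x}-x}2\Big)^{-1/2}\mathbf 1\{x>\sqrt{\epsilon_N}\}.$$
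Let $\hat s$ be the number of eigenvalues of $\Gamma(\hat{\mathcal B})$ above $\sqrt{\epsilon_N}$.

**Theorem 6.1.** *There is a sequence $\epsilon_N\to0$, depending only on $d$ and $r$, such that for every regular $\mathcal S\in\mathrm{Sym}_r$ and every deterministic sequence $U$,*
$$\operatorname{dist}(\hat{\mathcal S},\mathcal S^{\rm vis})\to0\quad\text{and}\quad\hat s\to s\qquad\text{in probability.}$$

The sequence $\epsilon_N$ is not explicit. If $s$ is known, one can instead keep the $s$ largest eigenvalues.

Summary statistics are understood up to relabelling the spikes and changing their signs. An estimator is *consistent* at $(\beta,R_{uu})$ if it converges in probability to the true value for every sequence of spikes with this Gram matrix.

**Corollary 6.2.** *Let $(\beta,R_{uu})$ have a regular core of visible rank $s$. The weights and Gram matrix of the $s$ visible spikes can be estimated consistently, by an estimator that does not depend on the parameter. If $s=r$, this estimator is consistent for $(\beta,R_{uu})$ throughout a neighbourhood. If $s<r$, no estimator of $\beta$ is consistent throughout any neighbourhood, even when $r$ is known.*

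**Corollary 6.3.** *Fix $r\ge3$ and a regular two-spike model with $s=2$. There is $\theta>0$ with the following property. Consider the $r$-spike models whose first two spikes have summary statistics within $\theta$ of the fixed ones, and whose other weights satisfy $0<|\beta_j|<\theta$. The estimator of Corollary 6.2 is consistent for $(\beta,R_{uu})$ at almost every such model.*

*Proof of Theorem 6.1 and its corollaries.* See Appendix G. ∎

## Appendix A. Proof of Proposition 3.2

### A.1. First-order conditions

We have
$$x^\top\nabla\xi_{\mathcal S}(R)\,y=d\langle\mathcal S(x),R\cdot\mathcal S(y)\rangle.\tag{A.1}$$
Let $\Lambda=\nabla\xi_{\mathcal S}(Q)-Q(I-Q)^{-1}$ be the gradient of $\Phi_{\mathcal S}$ at a maximizer. The variations $Q+\varepsilon A$ with $A\succeq0$, and $(1\pm\varepsilon)Q$, give $\Lambda\preceq0$ and $\langle\Lambda,Q\rangle=0$. Hence $\Lambda=\Pi\Lambda\Pi$. For $x=\Pi x$ we have $x^\top\Lambda x=d\|Q^{1/2}\cdot\mathcal S(x)\|^2\ge0$. Therefore $\Lambda=0$ and $P\cdot\mathcal S(x)=0$. This proves (a).

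### A.2. The Hessian

Apply $Q^{1/2}$ to the last $d-2$ indices of $\sqrt{d(d-1)}\,\mathcal S$, and let $J_\alpha$ be the symmetric matrices obtained by fixing these indices. By (a), each $J_\alpha$ commutes with $P$. The derivative of $\nabla\xi_{\mathcal S}$ at $Q$, on all $r\times r$ matrices, is
$$\mathsf L(A)=\sum_\alpha J_\alpha AJ_\alpha.$$
Put $\Delta=(I-Q)^{1/2}$ and $\mathsf M(A)=\Delta\,\mathsf L(\Delta A\Delta)\,\Delta$. The operator $\mathsf M$ is self-adjoint. For symmetric $A$, the Hessian of $\Phi_{\mathcal S}$ in the direction $\Delta A\Delta$ equals
$$\langle A,\mathsf MA\rangle-\|A\|^2.\tag{A.2}$$

**Lemma A.1.** *The number $\|\mathsf M\|_{\rm op}$ is an eigenvalue of $\mathsf M$ with a positive semidefinite eigenvector. It is at most $1$, and it is less than $1$ exactly when the Hessian is negative definite. In that case*
$$\mathsf N(A)=A-\mathsf L(A)(I-Q)$$
*is invertible on the space $\{A:A=\Pi A\}$.*

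*Proof.* Let $A=\sum_i\sigma_ix_iy_i^\top$ be a singular value decomposition, and put $\tilde J_\alpha=\Delta J_\alpha\Delta$. By Cauchy–Schwarz,
$$|\langle A,\mathsf MA\rangle|=\Big|\sum_{\alpha,i,j}\sigma_i\sigma_j(x_i^\top\tilde J_\alpha x_j)(y_i^\top\tilde J_\alpha y_j)\Big|\le\langle A',\mathsf MA'\rangle^{1/2}\langle A'',\mathsf MA''\rangle^{1/2},$$
where $A'=\sum\sigma_ix_ix_i^\top$ and $A''=\sum\sigma_iy_iy_i^\top$ have the same norm as $A$. This proves the first claim. The second follows from (A.2), because the gradient vanishes and positive semidefinite directions are feasible. Finally, $\Delta\Pi=\Pi$ gives $\mathsf N(A\Delta)=(A-\mathsf MA)\Delta$ whenever $A=\Pi A$. ∎

### A.3. Shrinking the hidden directions

Let $P_\tau=P+\tau\Pi$. For any admissible $Q'$, the matrix $P_\tau Q'P_\tau$ has the same eigenvalues as $Q'^{1/2}P_\tau^2Q'^{1/2}\preceq Q'$. Thus $H(Q')\le H(P_\tau Q'P_\tau)$, with equality only if $Q'=P_\tau Q'P_\tau$. Consequently
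$$\Phi_{\mathcal S^{(\tau)}}(Q')\le\Phi_{\mathcal S}(P_\tau Q'P_\tau)\le\Phi_{\mathcal S}(Q)=\Phi_{\mathcal S^{(\tau)}}(Q),$$
with equality throughout only for $Q'=Q$. The operator $\mathsf M$ becomes $A\mapsto P_\tau\mathsf M(P_\tau AP_\tau)P_\tau$, whose norm is no larger.

For a padded core, the same inequality with the projector onto the original space shows that maximizers are supported on that space. The $J_\alpha$ are then padded with zeros. This proves (b).

### A.4. Regularity along rays

For cores near a regular one, all maximizers lie in a convex neighbourhood of $Q$ on which the potential is strictly concave. This gives openness and continuity. The next lemma is a version of [CMX22, Proposition 3.9].

**Lemma A.2.** *The function $t\xi_{\mathcal S}+H$ has a largest maximizer $Q_t$ for the order $\preceq$, and $Q_t$ is nondecreasing in $t$. It is the only maximizer for all but countably many $t$.*

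*Proof.* Use Theorem 3.3 with $(\mathcal C_1,\mathcal C_2)=(\mathcal S,0)$. The directional derivative of $f(t,\cdot)$ at $0$ in the direction $K\succeq0$ is $g_t(K)=\max\langle K,Q\rangle$, where $Q$ ranges over the maximizers. Since $\nabla_KF_N$ is nondecreasing, $g_t$ is superadditive in $K$ and nondecreasing in $t$. Let $Q_t$ be a maximizer of largest trace. For $0\preceq K\preceq I$,
$$\langle K,Q_t\rangle+\langle I-K,Q_t\rangle=g_t(I)\ge g_t(K)+g_t(I-K).$$
Hence $g_t(K)=\langle K,Q_t\rangle$, which proves the first sentence.

The convex function $f(\cdot,0)$ is differentiable outside a countable set. At a point of differentiability all maximizers have the same value of $\xi_{\mathcal S}$, hence of $H$. Since $H$ is strictly decreasing, they all equal $Q_t$. ∎

The set of $t$ for which $\sqrt t\mathcal S$ is not regular is definable in the real exponential field, which is o-minimal [Wil96]. If this set is infinite, it therefore contains an interval. By Lemma A.2 and $C^1$ cell decomposition [vdD98], we may shrink the interval so that $Q_t$ is the unique maximizer, is $C^1$ and has constant rank there. By monotonicity it has constant range.

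Fix $t$ in this interval. Lemma A.1, applied to $\sqrt t\mathcal S$, gives a nonzero $A\succeq0$ with $\mathsf MA=A$. Differentiating $t\nabla\xi_{\mathcal S}(Q_t)=Q_t(I-Q_t)^{-1}$ gives
$$B-\mathsf MB=Q_t/t,\qquad B=\Delta^{-1}\dot Q_t\Delta^{-1}.$$
Pairing with $A$ yields $\langle A,Q_t\rangle=0$, so $A=\Pi A\Pi$. Thus
$$t\,d(d-1)\big\langle\mathcal S,(A\otimes A\otimes Q_t^{\otimes(d-2)})\mathcal S\big\rangle=\|A\|^2 .$$
For fixed $A$, the left side strictly increases with $t$. Hence (A.2) is positive at any larger $t$ in the interval, contradicting Lemma A.1. This proves (c). ∎

## Appendix B. Proof of Proposition 4.3

### B.1. From a rare success to a list

**Lemma B.1.** *Fix $t>0$, $K\succeq0$, $0<\varrho<1$ and $b>0$. Let success be a condition on the pair ($U$, estimate) which is invariant under the left action of $O(N)$. There is $a>0$, depending only on $\varrho$ and $b$, such that the following holds for large $N$. Suppose that an estimator based on $D(\varrho^2t,\varrho^2K)$ succeeds with probability at least $e^{-aN}$. Then from $D(t,K)$ one can produce $\lceil e^{bN}\rceil$ estimates, one of which succeeds with probability at least $1-e^{-aN}$.*

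*Proof.* Conjugate the estimator by a uniform rotation, so that its success probability is the same for every $U$. Run it independently on the copies $\varrho D(t,K)+\sqrt{1-\varrho^2}Z_j$, where the $Z_j$ are fresh standard noises.

Fix $U$, and let $\varphi(z)\in[0,1]$ be the success probability of the estimator when its input has noise $z$. Given the noise $Z$ of $D(t,K)$, the runs are independent with success probability $T_\varrho\varphi(Z)$. Lemma 2.2 gives $\mathbb E(T_\varrho\varphi)^{-p}\le1/\mathbb E\varphi\le e^{aN}$. With $a=pb/6$, it follows that $\mathbb P(T_\varrho\varphi\le e^{-bN/2})\le e^{-2aN}$. Outside this event, all runs fail with probability at most $\exp(-e^{bN/2})$. ∎

Fix $\varepsilon\in(0,1/2)$. Constants $C$ below depend only on $\mathcal S$. Choose $\eta\le\varepsilon$ so small that all maximizers in Theorem 3.3 lie within $\varepsilon$ of $Q$ whenever
$$\|\mathcal C_1-\mathcal S\|+\|\mathcal C_2\|\le\eta,\qquad|t-1|\le\eta,\qquad0\preceq K\preceq3\eta I.$$
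For two points $(t,K)$ and $(t',K')$ in this range we then have
$$\big|f(t',K')-f(t,K)-(t'-t)\xi_{\mathcal S}(Q)-\langle K'-K,Q\rangle\big|\le C\varepsilon|t'-t|+\varepsilon\|K'-K\|.\tag{B.1}$$

### B.2. A strong converse

Fix a unit vector $v\in\mathbb R^r$. We claim that
$$\|Uv-w\|^2>v^\top(I-Q)v-2\varepsilon\tag{B.2}$$
is overwhelming, uniformly over estimators $w\in\mathbb R^N$ based on $D(1,hP)$.

We may assume that the right side is nonnegative. Put $t=1+\eta$ and $b=\eta\varepsilon/4$, and take $a$ from Lemma B.1 with $\varrho^2=1/t$. Suppose that, along a subsequence, some estimator violates (B.2) with probability at least $e^{-aN}$. The lemma produces a list from $D(t,thP)$. Let $D'$ consist of these data and the auxiliary randomness. Add $0$ to the list, and let $j$ be the index of the element $w_j$ closest to $Uv$. Then
$$\mathbb E\|Uv-w_j\|^2\le v^\top(I-Q)v-2\varepsilon+o(1).$$
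Let $Y'=\sqrt{\eta N}\,Uv+Z'$ be a further observation. Since $j$ takes at most $e^{bN}+2$ values,
$$\mathrm I(U;Y'\mid D')\le\mathrm I(U;Y'\mid D',j)+bN+O(1)\le\frac{\eta N}2\mathbb E\|Uv-w_j\|^2+bN+O(1).$$
On the other hand, (B.1) with $K'-K=\eta vv^\top$ gives
$$\mathrm I(U;Y'\mid D')\ge\frac{\eta N}2\big(v^\top(I-Q)v-\varepsilon-o(1)\big).$$
These bounds contradict the choice of $b$, and the claim follows.

Now use a finite net of vectors $v$. Uniformly over estimators $m'$ with $\|m'\|_{\rm op}\le3$, the following event is overwhelming:
$$(U-m')^\top(U-m')\succeq I-Q-3\varepsilon I.\tag{B.3}$$

### B.3. Construction of the estimator

Let $t=1-\eta$ and $m_0=\mathbb E[UP\mid D(t,thP/2)]$. By monotonicity of $\nabla_KF_N$ and (B.1), for large $N$,
$$\mathbb E\|m_0\|^2\ge\frac{F_N(t,thP/2)-F_N(t,0)}{th/2}\ge\operatorname{Tr}Q-C\varepsilon.$$
We have $\mathbb E\|U-m_0\|^2=r-\mathbb E\|m_0\|^2$. After increasing $C$, Markov's inequality shows that $\|U-m_0\|^2\le r-\operatorname{Tr}Q+C\varepsilon$ with probability bounded away from zero.

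Let $Y$ be the side observation of $D(1,hP)$. Split it into $Y_\pm=(Y\pm Z')/\sqrt2$ with fresh noise $Z'$. These are side observations with matrix $hP/2$ and independent noises. Apply Lemma B.1 to the tensor observations and $Y_+$, with $b=\varepsilon^2h/(32r)$. We obtain a list of matrices $m_j=m_jP$ of operator norm at most $1$. With overwhelming probability, one of them satisfies the last inequality.

Let $m$ be the element of the list that maximizes
$$\frac{2\langle m_j,Y_-\rangle}{\sqrt{hN/2}}-\|m_j\|^2 .$$
Given $U$ and the list, this score is $r-\|U-m_j\|^2$ plus a centred Gaussian error of variance at most $8r/(hN)$. By a union bound, all the errors are at most $\varepsilon$ with overwhelming probability. Hence
$$\|U-m\|^2\le r-\operatorname{Tr}Q+C\varepsilon\tag{B.4}$$
is overwhelming.

### B.4. Conclusion

By (B.3) and (B.4), $\|(U-m)^\top(U-m)-(I-Q)\|\le C\varepsilon$. Next apply (B.3) to $m'=m\pm\sqrt\varepsilon\,Ve_ie_j^\top$, take the trace, and compare with (B.4). This gives $\|(U-m)^\top V\|\le C\sqrt\varepsilon$. Taking $V=m$ and expanding $U^\top U=I$ gives $\|m^\top m-Q\|\le C\sqrt\varepsilon$. All these events are overwhelming, uniformly in $V$. It remains to choose $\varepsilon$ small. ∎

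## Appendix C. Proof of Proposition 4.4

Fix a small $\delta>0$, and take $\eta\le\delta$ as in Proposition 4.3. Write the data as $D=\Psi(G)+Z$, where
$$\langle\Psi(G),\Psi(G')\rangle=N\zeta(G^\top G'),\qquad\zeta(R)=\xi(R)+\eta\operatorname{Tr}(PR).$$
Let $G^1=G$, and let $G^2,G^3,G^4$ be independent samples from the posterior. These four matrices are exchangeable. Put $R_{ab}=(G^a)^\top G^b$. The moments of $R_{ab}$ are bounded uniformly in $N$.

### C.1. Localization

Use (2.1) and condition on $W$ with $\|W-I\|\le\theta$. Then $\|\Psi(G)-\Psi(U)\|^2\le CN\theta^2$. Thus the law of $(U,D)$ has a density with second moment at most $e^{CN\theta^2}$ with respect to its law in (3.2). For small $\theta$, Cauchy–Schwarz shows that the estimate of Proposition 4.3 remains overwhelming in the present model.

Apply it with $V=m$, and with $V=G^2\mathbf 1\{\|G^2\|_{\rm op}\le2\}$. We obtain
$$m^\top G^1=Q+O(\delta),\qquad R_{12}=m^\top G^2+O(\delta).$$
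The pair $(m,G^2)$ has the same law as $(m,G^1)$. Hence the event
$$\|R_{ab}-Q\|\le C\delta\ \ (a\ne b),\qquad\|R_{aa}-I\|\le\delta\tag{C.1}$$
is overwhelming.

### C.2. An exact identity

Let $F$ be an $r\times r$ matrix given by a fixed linear function of $(R_{12},R_{13})$, and let $V=G^2F^\top$. Given $(D,G^2,G^3)$, the density of $G^1$ is proportional to $\exp(-\frac N2\|G^1\|^2-\frac12\|D-\Psi(G^1)\|^2)$. Integration by parts along the vector field $V$ gives
$$N\,\mathbb E\langle G^1,V\rangle=\mathbb E\operatorname{div}_{G^1}V+\mathbb E\langle Z,\Psi'(G^1)V\rangle .$$
The left side is $N\mathbb E\langle F,R_{12}\rangle$. The divergence is a fixed linear combination of entries of $R_{22}$ and $R_{23}$, so its expectation is $O(1)$.

In the last term, apply Stein's lemma to $Z$ with $G^1$ fixed. Differentiating the posterior of $(G^2,G^3)$ with respect to $D$ replaces $Z$ by $\Psi(G^2)+\Psi(G^3)-2\Psi(G^4)$. Moreover,
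$$\langle\Psi'(G^1)V,\Psi(G^b)\rangle=N\langle F,\nabla\zeta(R_{1b})R_{b2}\rangle.$$
We conclude that
$$\mathbb E\langle F,R_{12}\rangle=\mathbb E\big\langle F,\nabla\zeta(R_{12})R_{22}+\nabla\zeta(R_{13})R_{32}-2\nabla\zeta(R_{14})R_{42}\big\rangle+O(1/N).\tag{C.2}$$

### C.3. Linearization in the hidden rows

We have $\Pi\nabla\zeta=\Pi\nabla\xi$. By (A.1) and the assumption on $\mathcal C_1,\mathcal C_2$, we also have $\Pi\nabla\xi(PR)=0$ for every $R$. If $\|R-Q\|\le C\delta$, the segment from $PR$ to $R$ stays within $C\delta$ of $Q$. On this segment the derivative of $\nabla\xi$ is $\mathsf L+O(\delta)$. Therefore
$$\Pi\nabla\zeta(R)=\mathsf L(\Pi R)+O(\delta\|\Pi R\|).$$

Put $A_b=\Pi R_{1b}$ and $\sigma=\mathbb E\|A_2\|^2$. Let $F=\Pi F$ be a linear function of $(A_2,A_3)$. The complement of (C.1) contributes an exponentially small term to (C.2). Hence
$$\big|\mathbb E\langle F,\,A_2-\mathsf L(A_2)-\mathsf L(A_3)Q+2\mathsf L(A_4)Q\rangle\big|\le C\delta\sigma+O(1/N),\tag{C.3}$$
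where $C$ depends only on $\mathcal S$ and on the linear function. Let $\mathsf G$ be the inverse of the adjoint of the map $\mathsf N$ from Lemma A.1.

First take $F=\mathsf G(A_2-A_3)$. Exchanging the samples $2$ and $3$ shows that the term with $A_4$ vanishes, and that $\mathbb E\langle F,\mathsf L(A_3)Q\rangle=-\mathbb E\langle F,\mathsf L(A_2)Q\rangle$. The expectation in (C.3) is thus $\mathbb E\langle F,\mathsf NA_2\rangle=\frac12\mathbb E\|A_2-A_3\|^2$. Hence
$$\mathbb E\|A_2-A_3\|^2\le C\delta\sigma+O(1/N).$$

Next take $F=\mathsf GA_2$. By exchangeability, the expectation in (C.3) is
$$\sigma-\tfrac12\mathbb E\langle\mathsf G(A_2-A_3),\mathsf L(A_2-A_3)Q\rangle.$$
Together these give $\sigma\le C\delta\sigma+O(1/N)$, with $C$ depending only on $\mathcal S$. Choosing $\delta$ with $C\delta\le1/2$ completes the proof. ∎

## Appendix D. Proof of Theorem 4.1

Let $\tilde{\mathbb P}_{\mathcal S}$ be the law of (3.1) with $G$ in place of $U$. By Lemma 2.1(a) and (2.1), both relative entropies between $\tilde{\mathbb P}_{\mathcal S}$ and $\mathbb P_{\mathcal S}$ are at most
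$$\tfrac N2\mathbb E\|W^{1/2}\cdot\mathcal S-\mathcal S\|^2=O(1).$$
So these laws are mutually contiguous for every core, and we may work with $\tilde{\mathbb P}$.

Let $\mathfrak V$ be the space of cores whose nonzero entries all have at least two hidden indices. We claim that $\tilde{\mathbb P}_{\mathcal S''}$ is contiguous to $\tilde{\mathbb P}_{\mathcal S'}$ for all $\mathcal S',\mathcal S''$ in a neighbourhood of $\mathcal S$ in $\mathcal S+\mathfrak V$.

Put
$$\mathcal C_1=\frac{\mathcal S'}{\sqrt{1-\varepsilon}},\qquad\mathcal C_2=\frac{\mathcal S''-\mathcal S'}{\sqrt\varepsilon}.$$
Choose first $\varepsilon$ and then the neighbourhood small enough for Proposition 4.4 to apply. Its condition on the entries holds by Proposition 3.2(a). Let $\mathcal D_\ell=\sqrt N\,G\cdot\mathcal C_\ell+\mathcal X_\ell$. The tensor
$$N^{-1/2}\big(\sqrt{1-\varepsilon}\,\mathcal D_1+\sqrt\varepsilon\,\mathcal D_2\big)$$
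has law $\tilde{\mathbb P}_{\mathcal S''}$. If $\mathcal D_2$ is replaced by independent pure noise, it has law $\tilde{\mathbb P}_{\mathcal S'}$. Use data processing, and then Lemma 2.1(b) conditionally on $\mathcal D_1$:
$$\mathrm{KL}(\tilde{\mathbb P}_{\mathcal S''}\,\|\,\tilde{\mathbb P}_{\mathcal S'})\le\frac N2\mathbb E\big\|\mathbb E[G\cdot\mathcal C_2\mid\mathcal D_1,\mathcal D_2]\big\|^2\le\frac N2\mathbb E\,\xi_{\mathcal C_2}(G^\top G').$$
In the last step we added the side observation to the conditioning, and $G'$ is the posterior sample of Proposition 4.4.

Since $\mathcal C_2\in\mathfrak V$, we have $|\xi_{\mathcal C_2}(R)|\le C\|\Pi R\|^2\|R\|^{d-2}$. The matrix $G^\top G'$ has bounded moments, and bounded norm with overwhelming probability. By Proposition 4.4 the relative entropy is $O(1)$, which proves the claim.

By Proposition 3.2, the cores $\mathcal S^{(\tau)}$ are regular, have the same projector $P$, and lie in $\mathcal S+\mathfrak V$. The claim therefore applies at each of them. By compactness of $[0,1]$, a finite chain of mutually contiguous models joins $\mathcal S^{(1)}=\mathcal S$ to $\mathcal S^{(0)}=\mathcal S^{\rm vis}$. ∎

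## Appendix E. Proof of Theorems 5.1 and 5.2

### E.1. Clusters

Let $E$ be the range of $Q$. By Proposition 3.2(a),
$$\sum_i\beta_i\langle Pa_i,x\rangle^{d-1}a_i\in E\qquad\text{for all }x\in E.\tag{E.1}$$
Since the $\beta_ia_i$ are linearly independent, the span of the vectors (E.1) has the same dimension as the span of the tensors $(Pa_i)^{\otimes(d-1)}$. This dimension is therefore at most $s$.

The $Pa_i$ span $E$. Choose $s$ of them forming a basis, and normalize them to obtain $p_1,\dots,p_s$. The tensors $p_k^{\otimes(d-1)}$ are linearly independent, so every $(Pa_i)^{\otimes(d-1)}$ lies in their span. Since $d-1\ge2$, the power of a vector with two nonzero coordinates in this basis has a nonzero mixed entry. Hence each $Pa_i$ is zero or a multiple $c_ip_k$ of a single $p_k$, with $c_i=\langle a_i,p_k\rangle$. This defines the partition, and
$$P\cdot\mathcal S=\sum_k\gamma_kp_k^{\otimes d},\qquad\gamma_k=\sum_{i\in I_k}\beta_ic_i^d.$$

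Take $x$ in (E.1) from the basis of $E$ dual to $(p_k)$. We find
$$w_k=\sum_{i\in I_k}\beta_ic_i^{d-1}a_i\in E.\tag{E.2}$$
Thus $w_k=Pw_k=\gamma_kp_k$. The independence of the $a_i$ gives $w_k\neq0$.

Finally, if $Q=qpp^\top$ with $\|p\|=1$, then $\xi_{\mathcal S}(Q)=q^d\langle\mathcal S,p^{\otimes d}\rangle^2$, while $H(Q)$ does not depend on $p$. So $p$ maximizes $|\langle\mathcal S,p^{\otimes d}\rangle|$. This proves Theorem 5.1.

### E.2. Generic parameters

Almost every parameter is regular, by Proposition 3.2(c) and Fubini's theorem. Fix the signs of the weights and put $b_i=|\beta_i|^{1/d}a_i$. Fix also $s$, a partition, and a representative in each of $I_1,\dots,I_s$. We count the parameters of the bases $(b_i)$ of $\mathbb R^r$ that admit a subspace $E$ with the structure above.

- The subspace $E$ has $s(r-s)$ parameters.
- The projections $Pb_i$ of the representatives have $s^2$ parameters. The other projections have at most $r-s$ in total.
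- The vectors $\Pi b_i$ of the other spikes have $(r-s)^2$ parameters. Those of the representatives are then determined by (E.2).

The total is at most $r^2-(s-1)(r-s)$. For $1<s<r$, these bases thus form a null set, which is invariant under $O(r)$. Its image under $(b_i)\mapsto(\langle b_i,b_j\rangle)$ is a null set of positive definite matrices. Such matrices correspond diffeomorphically to the pairs $(|\beta|,R_{uu})$. This proves Theorem 5.2. ∎

## Appendix F. Proof of Theorem 5.4

### F.1. The rank-one problem

Let $g(q)=\sum_{j\ge0}q^j/(j+2)$, so that $-q-\log(1-q)=q^2g(q)$. The function $(1-q)g(q)$ decreases from $1/2$ to $0$, and $q_c$ is the point where it equals $1/d$. Since $g(0.6)>0.87$, we have $q_c>0.6$.

The power series $(2-2q+q^2)g(q)$ has positive coefficients from order two on, so it is convex. It equals $1$ at $q=0$ and exceeds $1$ at $q=0.6$. Hence it exceeds $1$ at $q_c$, which means that
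$$(d-2)(1-q_c)<q_c^2.\tag{F.1}$$
In particular $(d-1)(1-q_c)<1$, so $q^{d-2}(1-q)$ is decreasing on $[q_c,1)$.

The maximizer of $\lambda^2q^d+q+\log(1-q)$ is $0$ for $\lambda<\lambda_c$. For $\lambda>\lambda_c$ it is the unique solution $q(\lambda)>q_c$ of
$$d\lambda^2q^{d-2}(1-q)=1.$$
This solution increases with $\lambda$. If $k<1-q_c$, then $\lambda_{\rm res}>\lambda_c$ and $q(\lambda_{\rm res})=1-k$.

### F.2. Maximizers of rank two

Take $a_{1,2}=\sqrt{(1+\rho)/2}\,e_1\pm\sqrt{(1-\rho)/2}\,e_2$. The largest maximizer (Lemma A.2) is invariant under $e_2\mapsto-e_2$. It is therefore of the form $\operatorname{diag}(x,y)$, where
$$\xi_{\mathcal S}(\operatorname{diag}(x,y))=\frac{\lambda^2}2\big[(x+\kappa y)^d+(x-\kappa y)^d\big].$$
If $y>x$, exchanging $x$ and $y$ does not decrease $\Phi_{\mathcal S}$, and gives a maximizer that is not dominated by the largest one. So $x\ge y$.

Assume that $k<1-q_c$ and $y>0$. We show that $\lambda>\lambda_{\rm res}$. Put $n=d-1$, $z=\kappa y/x$, and
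$$A=\sum_j\binom n{2j}z^{2j},\qquad B=\frac1n\sum_j\binom n{2j+1}z^{2j}.$$
Comparing coefficients gives $1\le B\le A\le\exp\big(\binom n2z^2\big)$. Proposition 3.2(a) reads
$$\frac1{1-x}=d\lambda^2x^{d-2}A,\qquad\frac1{1-y}=d\lambda^2kx^{d-2}B.$$
Let $w=(1-y)B/A\le1-y$. Then $x=1-kw\ge1-k$, and
$$\frac{\lambda_{\rm res}^2}{\lambda^2}=\Big(1+\frac{k(1-w)}{1-k}\Big)^{d-2}wA.$$
By (F.1), $(d-2)k\le(1-k)^2$. Therefore $\log A\le(d-2)ky^2/(2x^2)\le y^2/2$, and
$$\log\frac{\lambda_{\rm res}^2}{\lambda^2}\le1-w+\log w+\frac{y^2}2\le y+\log(1-y)+\frac{y^2}2<0 .$$

### F.3. Conclusion

Let $k<1-q_c$ and $\lambda<\lambda_{\rm res}$. Then $y=0$, so every maximizer is $\operatorname{diag}(q,0)$ with $q$ solving the rank-one problem. If $\lambda<\lambda_c$, then $Q=0$ and $\mathsf M=0$, and the core is regular.

If $q>0$ solves the rank-one problem, then at $\operatorname{diag}(q,0)$ only one of the matrices $\Delta J_\alpha\Delta$ is nonzero. It is diagonal, and its squared diagonal entries are
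$$(d-1)(1-q)<1\qquad\text{and}\qquad\frac k{1-q}.\tag{F.2}$$
For $\lambda_c<\lambda<\lambda_{\rm res}$ both are less than $1$. The core is then regular, with $\mathcal S^{\rm vis}=\lambda e_1^{\otimes d}$. Theorem 4.1 gives statements 1 and 2.

For $\lambda>\lambda_{\rm res}$, the second number in (F.2) exceeds $1$. By Lemma A.1 we must have $y>0$, and Proposition 3.2(c) gives statement 3. If $k\ge1-q_c$, this number is at least $1$ for every $q\ge q_c$, which excludes a regular core with $s=1$. ∎

## Appendix G. Proof of Theorem 6.1 and its corollaries

The estimator is equivariant, so we may take $U$ uniform. For a regular core put $\mathcal B_{\mathcal S}=Q^{1/2}\cdot\mathcal S$.

### G.1. Convergence of the posterior mean

Let the true core be $\mathcal S_N\to\mathcal S$, with $\mathcal S$ regular. We show that $\operatorname{dist}(\hat{\mathcal B},\mathcal B_{\mathcal S})\to0$ in probability.

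Let $\mathcal M_t=\mathbb E[U\cdot\mathcal S_N\mid\mathcal T_t]$ be the true posterior mean. Restrict $\pi$ to the ball of radius $N^{-1/2}$ around $\mathcal S_N$ and apply Lemma 2.1(a). This gives
$$\mathrm{KL}\Big(\mathbb P_{\mathcal S_N}\,\Big\|\int\mathbb P_{\mathcal S'}\,\pi(d\mathcal S')\Big)\le-\log\pi(\text{ball})+\tfrac12=O(\log N).$$
By Lemma 2.1(c),
$$\sqrt N\int_{1-N^{-1/2}}^1\mathbb E\|\mathcal M_t^\pi-\mathcal M_t\|^2dt=O(N^{-1/2}\log N).\tag{G.1}$$

Fix $\delta>0$. Take $\eta$ and $m$ from Proposition 4.3 with $(\mathcal C_1,\mathcal C_2)=(\mathcal S,0)$ and $h=\eta$. We may assume that (B.1) holds with $\varepsilon\le\delta$. Replacing $\mathcal S$ by $\mathcal S_N$ does not change the limit of $F_N$. It changes the law of the data by a density with second moment $e^{o(N)}$, so overwhelming events remain overwhelming.

Let $\mathcal M^+$ be the posterior mean of $U\cdot\mathcal S_N$ given $\mathcal T$ and the side observation. By monotonicity of $\partial_tF_N$ and (B.1), for large $N$,
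$$\mathbb E\|\mathcal M^+\|^2\le\xi_{\mathcal S}(Q)+C\delta,\qquad\mathbb E\|\mathcal M_t\|^2\ge\xi_{\mathcal S}(Q)-C\delta\quad(1-\eta/2\le t\le1).$$
Since $\mathcal M_t=\mathbb E[\mathcal M^+\mid\mathcal T_t]$, we get $\mathbb E\|\mathcal M^+-\mathcal M_t\|^2\le C\delta$. With (G.1) and Jensen's inequality, this yields $\mathbb E\|\hat{\mathcal B}-\mathcal M^+\|^2\le C\delta$.

By Proposition 4.3, both $m^\top m$ and $U^\top m$ are within $\delta$ of $Q$ with overwhelming probability. Hence
$$\mathbb E\|\mathcal M^+-m\cdot\mathcal S\|^2=\mathbb E\|\mathcal M^+\|^2-2\mathbb E\langle\mathcal S_N,(U^\top m)\cdot\mathcal S\rangle+\mathbb E\,\xi_{\mathcal S}(m^\top m)\le C\delta .$$
Finally, $m\cdot\mathcal S\cong(m^\top m)^{1/2}\cdot\mathcal S$, which is within $C\sqrt\delta$ of $\mathcal B_{\mathcal S}$ with overwhelming probability. Letting $\delta\to0$ proves the convergence.

Since $\mathcal B_{\mathcal S}$ is continuous in $\mathcal S$, the convergence is uniform on compact sets of regular cores. Exhaust the open set of regular cores by compact sets. A diagonal argument gives $\epsilon_N\to0$ such that
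$$\mathbb P_{\mathcal S}\big(\operatorname{dist}(\hat{\mathcal B},\mathcal B_{\mathcal S})<\epsilon_N\big)\to1\qquad\text{for every regular }\mathcal S.\tag{G.2}$$

### G.2. Correction of the bias

By (A.1) and Proposition 3.2(a),
$$\Gamma(\mathcal B_{\mathcal S})=Q^{1/2}\nabla\xi_{\mathcal S}(Q)Q^{1/2}=Q^2(I-Q)^{-1}.$$
The function $x\mapsto(\sqrt{x^2+4x}-x)/2$ is the inverse of $q\mapsto q^2/(1-q)$. Thus $\phi_N(\Gamma(\mathcal B_{\mathcal S}))\,Q^{1/2}=P$ for large $N$.

On the event in (G.2), after a rotation, $\|\Gamma(\hat{\mathcal B})-\Gamma(\mathcal B_{\mathcal S})\|\le C\epsilon_N$. So $\Gamma(\hat{\mathcal B})$ has $s$ eigenvalues bounded away from zero, and its other eigenvalues are below $\sqrt{\epsilon_N}$. This gives $\hat s=s$. On both spectra, $\phi_N$ agrees with a fixed Lipschitz function, and such a function is Lipschitz on symmetric matrices for the Frobenius norm. Hence $\operatorname{dist}(\hat{\mathcal S},P\cdot\mathcal S)\le C\epsilon_N$. This proves Theorem 6.1.

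### G.3. The corollaries

Choose an $\hat s$-spike core whose distance to $\hat{\mathcal S}$ is within $1/N$ of the infimum. By Theorems 5.1 and 6.1, it converges in probability to $\mathcal S^{\rm vis}$, up to rotation. Contract $d-2$ indices of an $s$-spike core with each of two generic vectors, obtaining matrices $M_1,M_2$. The spikes are the eigenvectors of $M_1M_2^{-1}$, whose eigenvalues are simple. So the spikes and weights depend continuously on the core, and their estimates are consistent.

The condition that the core is regular with $s=r$ is open, which gives the second claim of Corollary 6.2.

If $s<r$, then for $0<\tau<1$ the core $\mathcal S^{(\tau)}$ has $r$ spikes, with weights $\beta_i\|(P+\tau\Pi)a_i\|^d$. The sum of their absolute values is strictly smaller than $\sum_i|\beta_i|$. Its summary statistics tend to $(\beta,R_{uu})$ as $\tau\to1$, and its law is contiguous to $\mathbb P_{\mathcal S}$ by Theorem 4.2. No estimator is consistent at both parameters. This proves Corollary 6.2.

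In Corollary 6.3, the core is close, up to rotation, to the padded two-spike core. By Proposition 3.2, it is regular with $s\ge2$ when $\theta$ is small. Theorem 5.2 then gives $s=r$ almost everywhere, and Corollary 6.2 applies. ∎
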